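# LINEAR PROGRAMS UNDER NORMAL OR INDEPENDENT OBJECTIVE UNCERTAINTY: A MOMENT MODEL WHOSE ORDER DOES NOT DEPEND ON THE SIZE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a bounded linear program in standard form with $n$ variables and a random objective. The objective is either normal, with any covariance, or an affine function of independent variables with finitely many values. We construct a semidefinite program from the moments of order $O(\epsilon^{-2}\ln^5(1/\epsilon))$. Its value is a lower bound on the expected optimal value, with error at most $4\epsilon\sqrt n\,R$, where $R$ measures the dispersion of the optimal solution on the scale of the noise. The order depends neither on $n$ nor on the constraint matrix. For variables in $[0,1]$ and noise of unit scale the error is at most $2\epsilon n$. This gives a deterministic polynomial time approximation scheme with additive error for every such program. It also gives persistency estimates that are accurate in mean square after a small perturbation of the means. For totally unimodular programs with variables in $[0,1]$, the tight upper bound over all distributions with the given moments has a similar accuracy. The main tool is a transport argument that restores feasibility without using a condition number.

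**KEYWORDS.** Random linear program; Moments; Persistency; Semidefinite program; Transport inequality

## 1. Introduction

Let $\tilde{\mathbf c}$ be a random vector, and consider

$$Z(\tilde{\mathbf c})=\max\{\tilde{\mathbf c}^T\mathbf x:\ A\mathbf x=\mathbf b,\ \mathbf x\in\mathbb R^n_+\}.\tag{1.1}$$

This covers every 0-1 program whose convex hull is given by linear constraints, possibly with extra variables. We want to estimate $\mathbf E[Z(\tilde{\mathbf c})]$ and the mean of the optimal solution. For a 0-1 variable, this mean is called its *persistency* [3]. Exact evaluation is $\#\mathcal P$-hard already for project networks with independent two-valued durations [8].

Natarajan, Teo and Zheng [17] showed that the largest value of $\mathbf E[Z(\tilde{\mathbf c})]$ consistent with two moments is given by a completely positive program. They then used its semidefinite relaxation in place of simulation. On their project network instances, it was on average within three percent of the simulated completion time.

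Two moments cannot guarantee such accuracy. Maximize $n$ independent standard normal coefficients over the unit cube. The expected value is $n/\sqrt{2\pi}$, while the two moment bound is $n/2$. So a constant error per variable remains. This raises the question behind those experiments: can a convex program that uses a *fixed* number of moments remove this error for every linear program, however large?

We show that it can, when the coefficients are normal or are driven by independent finitely valued variables. Theorem 3.3 gives a semidefinite program whose value $V$ satisfies

$$\mathbf E[Z(\tilde{\mathbf c})]-2\epsilon G-2\delta\sqrt n\,R\ \le\ V\ \le\ \mathbf E[Z(\tilde{\mathbf c})].\tag{1.2}$$

Here $G$ is the covariance term in the expected value, $R$ is the dispersion of the optimal solution, and $G\le\sqrt nR$. The program uses moments of order $O(\epsilon^{-2}\ln^5(1/(\epsilon\delta)))$. The matrix $A$ may be dense and arbitrarily ill conditioned, and no interior point is assumed. For fixed $\epsilon$ and $\delta$, the program has polynomial size.

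The difficulty is feasibility. A moment model of bounded order yields a polynomial decision rule that violates each inequality with small probability. For large $n$, such a rule may violate some inequalities in almost every scenario. Preventing this by a union bound makes the order grow with $n$. Correcting the violations directly needs a condition number, because one violated constraint can force every variable to move.

We instead record the violations in a discrete label, which has small entropy per variable. Conditioning on the label therefore moves the data only slightly in transport distance. Averaging over the transported copies replaces the random violation by its expectation, which is easily absorbed. The same operation removes rare large values from an optimal solution. Both steps preserve the persistencies exactly.

The guarantee is additive. It becomes relative at a fixed order when the expected value is comparable to $\sqrt nR$. In general, the order needed grows polylogarithmically in the ratio of the two.

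**Structure of the paper.** Related work is discussed in §2. The model and the main theorem are in §3. In §4 we treat the tight moment bound, show that some growth of the order in $1/\delta$ is necessary, and allow unbounded marginals. Algorithmic consequences and persistency are the subject of §5, and §6 concludes. Appendix I proves an approximation lemma.

**Notations and Definitions.** We write $|\mathbf v|$ for the Euclidean norm, $\|B\|$ for the spectral norm, and $\|f\|_r=(\mathbf E|f|^r)^{1/r}$. The positive and negative parts of $t$ are $t_+$ and $t_-$, both nonnegative. Shannon entropy is $H$ and relative entropy is $\mathrm{KL}$, with natural logarithms. For $f\ge0$, let $\mathrm{Ent}(f)=\mathbf E[f\ln f]-\mathbf E[f]\ln\mathbf E[f]$.

## 2. Literature Review

### 2.1. Moment Models and Decision Rules.

The marginal moment model [3] is tractable but ignores dependence. With the covariance included, the tight bound is $\mathcal{NP}$-hard even for linear programs [2]. Later work reduced the size of the formulation [16], found tractable patterns of partial correlation [19], and treated maxima of quadratic functions [23].

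Lasserre [10] introduced a convergent semidefinite hierarchy for parametric problems with a known parameter distribution. Bampou and Kuhn [1] obtained bounds for stochastic programs from primal and dual polynomial decision rules. Our model is a dual polynomial decision rule of this kind, with one added constraint and one added penalty. The new point is a rate of convergence that is uniform in the size and the data of the program.

### 2.2. Deterministic Approximation.

Sampling estimates $\mathbf E[Z(\tilde{\mathbf c})]$ in randomized polynomial time, whereas exact evaluation of stochastic programs is hard [5, 8]. Meka [14] gave a deterministic approximation scheme for normal objectives when the feasible points are listed explicitly. A linear program may have exponentially many vertices. Local algorithms [9] apply to sparse packing and covering programs. We know of no earlier deterministic polynomial time scheme with the guarantee (1.2) for arbitrary constraint matrices.

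The closest recent work is [24], which derives exponential lower bounds on the size of linear and semidefinite formulations from bounded independence. Such bounds concern orders that grow with the logarithm of the size. Our contribution concerns orders that do not grow at all.

### 2.3. Sources of the Tools.

The use of transport to remove conditioning is due to Marton [13], and its Gaussian form to Talagrand [22]. Lee, Raghavendra and Steurer [11] used entropy and square roots to approximate nonnegative functions by squares of low degree. Proposition 3.2 belongs to the circle of ideas in [11, 24], and we do not claim that its exponents are the best available. The lemma in Appendix I is a form of the heat smoothing estimates of Mendel and Naor [15] and of Eskenazis and Ivanisvili [6].

## 3. A Moment Model of Fixed Order

### 3.1. Problem Notations and Assumptions.

Let $\mathcal L=\{\mathbf x\in\mathbb R^n_+:A\mathbf x=\mathbf b\}$. Slack variables are counted in $n$.

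**Assumptions.**

(A1) $\tilde{\mathbf c}=\boldsymbol\mu+B\tilde{\boldsymbol\xi}$, where $B\in\mathbb R^{n\times d}$ is arbitrary and one of the following holds.

- (N) $\tilde{\boldsymbol\xi}$ is standard normal.
- (I) The components of $\tilde{\boldsymbol\xi}$ are independent and have mean zero. Each takes finitely many values, in an interval of length one.

(A2) $\mathcal L$ is nonempty and bounded.

Let $\pi$ be the law of $\tilde{\boldsymbol\xi}$. In case (N), let $\mathcal P_k$ be the space of polynomials of degree at most $k$. In case (I), let it be the span of the functions that depend on at most $k$ components. In both cases, the *moments of order $k$* are the numbers $\mathbf E[q(\tilde{\boldsymbol\xi})]$ for $q\in\mathcal P_k$.

We use the following standard facts [18]. There is an orthogonal decomposition $L_2(\pi)=\bigoplus_i\mathcal H_i$ with $\mathcal P_k=\bigoplus_{i\le k}\mathcal H_i$, and each $\tilde\xi_j$ lies in $\mathcal H_1$. The operators $T_t$ that multiply $\mathcal H_i$ by $e^{-ti}$ form a symmetric Markov semigroup.

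- In case (N), $T_tf(\boldsymbol\xi)=\mathbf E[f(e^{-t}\boldsymbol\xi+\sqrt{1-e^{-2t}}\,\tilde{\boldsymbol\xi})]$.
- In case (I), $T_t$ resamples each component independently with probability $1-e^{-t}$.

These descriptions show that if $q\in\mathcal P_k$, then $T_t(q^2)$ is an average of squares of elements of $\mathcal P_k$.

A *policy* is a measurable function of $\tilde{\boldsymbol\xi}$ with values in $\mathcal L$. For any square integrable random vector $\mathbf x$ defined jointly with $\tilde{\boldsymbol\xi}$, put

$$\mathcal G(\mathbf x)=\mathbf E[\tilde{\boldsymbol\xi}^TB^T\mathbf x],\qquad \mathcal R(\mathbf x)=\Big(\mathbf E\big|B^T(\mathbf x-\mathbf E\mathbf x)\big|^2\Big)^{1/2}.$$

Then $\mathbf E[\tilde{\mathbf c}^T\mathbf x]=\boldsymbol\mu^T\mathbf E\mathbf x+\mathcal G(\mathbf x)$.

Fix an optimal policy $\mathbf x^o$, and let

$$\mathbf p^o=\mathbf E\mathbf x^o,\qquad G=\mathcal G(\mathbf x^o),\qquad R=\mathcal R(\mathbf x^o),\qquad w=\mathbf E[Z(B\tilde{\boldsymbol\xi})].$$

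Thus $\mathbf E[Z(\tilde{\mathbf c})]=\boldsymbol\mu^T\mathbf p^o+G$, and

$$0\le G\le w,\qquad G\le\sqrt n\,R.\tag{3.1}$$

The first inequality compares $\mathbf x^o$ with the constant policy $\mathbf p^o$. The second holds because $\mathbf x^o$ is feasible. For the third, project $\tilde{\boldsymbol\xi}$ onto the range of $B^T$, which has dimension at most $n$, and apply the Cauchy–Schwarz inequality.

If $\mathcal L\subseteq[0,1]^n$, then $R\le\|B\|\sqrt n/2$ and $w\le n\|B\|$.

### 3.2. Formulation.

Fix $\epsilon,\delta\in(0,1/4]$ and an integer $k\ge1$. The decision variable is a vector $\mathbf x=(x_1,\dots,x_n)$ of elements of $\mathcal P_{2k}$, and $\mathbf p$ stands for $\mathbf E\mathbf x$.

$$
\text{(M)}\qquad
\begin{aligned}
V=\max\quad&\boldsymbol\mu^T\mathbf p+(1-\epsilon)^2\mathcal G(\mathbf x)-\delta\sqrt n\,\mathcal R(\mathbf x)\\
\text{s.t.}\quad&A\mathbf x=\mathbf b\\
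&\mathbf E[x_jq^2]\ge0&&\forall q\in\mathcal P_k,\ \forall j\\
&\|x_j\|_2\le7\delta^{-2}p_j&&\forall j.
\end{aligned}
$$

The first constraint is an identity between functions. The second is one linear matrix inequality for each $j$. The third constraint and the penalty are second order cone representable. Hence (M) is a semidefinite program, and its data are moments of order $4k$. Since $\mathbf p\in\mathcal L$, its feasible set is compact.

We call the last constraint *flatness*. In the variables $\mathbf p$ and $X=\mathbf E[\mathbf x\mathbf x^T]$ of [17], it reads $X_{jj}\le49\delta^{-4}p_j^2$. An optimal 0-1 policy has $X_{jj}=p_j$, so it violates flatness whenever some persistency is positive and small. Thus (M) relaxes nonnegativity, but it also excludes genuine policies. We must show that neither change matters much.

### 3.3. Accuracy.

We need one transport inequality. For every law $\pi'\ll\pi$ there is a coupling of $\boldsymbol\xi'\sim\pi'$ and $\boldsymbol\zeta\sim\pi$ with

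$$\mathbf E\big|\boldsymbol\xi'-\mathbf E[\boldsymbol\zeta\mid\boldsymbol\xi']\big|^2\le2\,\mathrm{KL}(\pi'\|\pi).\tag{3.2}$$

In case (N), Talagrand [22] gives a coupling with $\mathbf E|\boldsymbol\xi'-\boldsymbol\zeta|^2\le2\,\mathrm{KL}(\pi'\|\pi)$. In case (I), Marton [13] gives one with $\mathbf E\sum_i\mathbf P(\zeta_i\ne\xi_i'\mid\boldsymbol\xi')^2\le2\,\mathrm{KL}(\pi'\|\pi)$; see also [20]. Each statement implies (3.2), the second because the components have range at most one.

**Proposition 3.1.** *Let a square integrable random vector $\mathbf x$ and a discrete random variable $\omega$ of finite entropy be defined jointly with $\tilde{\boldsymbol\xi}$. Then there is a function $\hat{\mathbf x}$ of $\tilde{\boldsymbol\xi}$ with the following properties.*

*(i) $\mathbf E\hat{\mathbf x}=\mathbf E\mathbf x$ and $\mathcal R(\hat{\mathbf x})\le\mathcal R(\mathbf x)$.*

*(ii) $\mathcal G(\hat{\mathbf x})\ge\mathcal G(\mathbf x)-\sqrt{2H(\omega)}\,\mathcal R(\mathbf x)$.*

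*(iii) If $\mathbf a^T\mathbf x\le\phi(\omega)$ almost surely and $\phi(\omega)$ is integrable, then $\mathbf a^T\hat{\mathbf x}\le\mathbf E[\phi(\omega)]$ almost surely.*

*Proof.* Let $\pi_v$ be the law of $\tilde{\boldsymbol\xi}$ given $\omega=v$. Its density with respect to $\pi$ is at most $1/\mathbf P(\omega=v)$. Hence $\mathrm{KL}(\pi_v\|\pi)\le-\ln\mathbf P(\omega=v)$.

For each $v$, take the coupling (3.2) of $\pi_v$ and $\pi$. Given $(\tilde{\boldsymbol\xi},\omega,\mathbf x)$, draw $\boldsymbol\zeta$ from its conditional law given $\tilde{\boldsymbol\xi}$ in the coupling indexed by $\omega$. Then $\boldsymbol\zeta$ has law $\pi$ given any value of $\omega$, so it is *independent of $\omega$*. Moreover,

$$\mathbf E\big|\tilde{\boldsymbol\xi}-\mathbf E[\boldsymbol\zeta\mid\tilde{\boldsymbol\xi},\omega]\big|^2\le2H(\omega).$$

Define $\hat{\mathbf x}(\mathbf u)=\mathbf E[\mathbf x\mid\boldsymbol\zeta=\mathbf u]$. Part (i) follows from Jensen's inequality. Part (iii) holds because $\mathbf E[\phi(\omega)\mid\boldsymbol\zeta]=\mathbf E[\phi(\omega)]$.

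For (ii), note that $\mathcal G(\hat{\mathbf x})=\mathbf E[\boldsymbol\zeta^TB^T(\mathbf x-\mathbf E\mathbf x)]$. Since $\boldsymbol\zeta$ and $\mathbf x$ are conditionally independent given $(\tilde{\boldsymbol\xi},\omega)$,

$$\mathcal G(\mathbf x)-\mathcal G(\hat{\mathbf x})=\mathbf E\Big[\big(\tilde{\boldsymbol\xi}-\mathbf E[\boldsymbol\zeta\mid\tilde{\boldsymbol\xi},\omega]\big)^TB^T(\mathbf x-\mathbf E\mathbf x)\Big].$$

The Cauchy–Schwarz inequality completes the proof. $\square$

By (iii), every linear equation or inequality that $\mathbf x$ satisfies is inherited by $\hat{\mathbf x}$.

The geometric law has the largest entropy among laws on the nonnegative integers with a given mean. So a nonnegative integer variable $\omega_j$ satisfies

$$\mathbf E[\omega_j]\le a\le1\ \Longrightarrow\ H(\omega_j)\le(1+a)\ln(1+a)-a\ln a\le3\sqrt a.\tag{3.3}$$

The next result says that a little noise makes the matrix inequalities of (M) almost as strong as nonnegativity.

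**Proposition 3.2.** *There is an absolute constant $C$ with the following property. Let $\tau\in(0,1]$, $\eta\in(0,1/2]$ and $k\ge C\tau^{-2}\ln^5(1/\eta)$. If $h\in L_2(\pi)$ satisfies $\mathbf E[hq^2]\ge0$ for all $q\in\mathcal P_k$, then*

$$\mathbf E[(T_\tau h)_-]\le\eta\|h\|_2.$$

*Proof.* We first show that every bounded $F\ge0$ satisfies

$$\mathbf E\big[T_tF-(T_t\sqrt F)^2\big]\le\mathrm{Ent}(F)-\mathrm{Ent}(T_tF).\tag{3.4}$$

Let $\boldsymbol\xi'$ be obtained from $\tilde{\boldsymbol\xi}$ by the Markov kernel $T_t$. Put $a=F(\boldsymbol\xi')$ and $b=T_tF(\tilde{\boldsymbol\xi})=\mathbf E[a\mid\tilde{\boldsymbol\xi}]$. The right side of (3.4) equals $\mathbf E[a\ln(a/b)-a+b]$, which is at least $\mathbf E[(\sqrt a-\sqrt b)^2]$. Since $b$ is a function of $\tilde{\boldsymbol\xi}$, this is at least $\mathbf E[\mathrm{Var}(\sqrt a\mid\tilde{\boldsymbol\xi})]$, the left side of (3.4).

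Let $f_0$ be the indicator of $\{T_\tau h<0\}$, so that $\mathbf E[(T_\tau h)_-]=-\mathbf E[h\,T_\tau f_0]$. Put

$$N=\lceil\log_2(4/\eta^2)\rceil,\qquad t=\tau/(2N^2).$$

We construct $f_1,\dots,f_N$ with $0\le f_i\le1$ and $\mathbf E f_i\le2^{-i}$.

Suppose $f_i$ is given and $i<N$. With $m=\mathbf Ef_i$, we have $\mathrm{Ent}(f_i)\le m(1+\ln(1/m))\le N2^{-i}$. So for some $l\in\{0,\dots,2N-1\}$, the function $F=T_{lt}f_i$ satisfies

$$\mathrm{Ent}(F)-\mathrm{Ent}(T_tF)\le2^{-i-1}.$$

Set $v_i=T_t\sqrt F$ and $f_{i+1}=T_tF-v_i^2$. Then $0\le f_{i+1}\le1$ by Jensen's inequality, and $\mathbf Ef_{i+1}\le2^{-i-1}$ by (3.4). Also,

$$T_{(l+1)t}f_i=v_i^2+f_{i+1}.$$

The $N$ rounds use a total time of at most $2N^2t=\tau$. Hence there are times $s_i\ge0$ with

$$T_\tau f_0=\sum_{i<N}T_{s_i}(v_i^2)+T_{s_N}f_N,\qquad\|f_N\|_2\le2^{-N/2}\le\eta/2.$$

By the lemma in Appendix I, there are $q_i\in\mathcal P_k$ with $\|v_i-q_i\|_4\le\kappa:=e^{-kt^2/60}$. Hölder's inequality gives $\|v_i^2-q_i^2\|_2\le\kappa(2+\kappa)\le3\kappa$.

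For a suitable $C$ we have $k\ge240N^4\tau^{-2}\ln(6N/\eta)$, and so $3N\kappa\le\eta/2$. Thus $S=\sum_iT_{s_i}(q_i^2)$ satisfies $\|T_\tau f_0-S\|_2\le\eta$. Each term of $S$ is an average of squares from $\mathcal P_k$, so $\mathbf E[hS]\ge0$. It follows that $\mathbf E[h\,T_\tau f_0]\ge-\eta\|h\|_2$. $\square$

From now on, put

$$\tau=-\ln(1-\epsilon),\qquad\eta=\epsilon\delta^6/504.$$

Proposition 3.2 applies to these values whenever

$$k\ \ge\ C_0\,\epsilon^{-2}\ln^5\frac1{\epsilon\delta},\tag{3.5}$$

where $C_0$ is an absolute constant.

**Theorem 3.3.** *Under (A1), (A2) and (3.5),*

$$\mathbf E[Z(\tilde{\mathbf c})]-2\epsilon G-2\delta\sqrt n\,R\ \le\ V\ \le\ \mathbf E[Z(\tilde{\mathbf c})].$$

*Furthermore, for every feasible solution $\mathbf x$ of (M), there is a policy with mean exactly $\mathbf E\mathbf x$ whose expected value is at least the objective value of $\mathbf x$ in (M).*

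*Proof.* Let $\alpha=\delta^4/36$. Suppose $\omega=(\omega_1,\dots,\omega_n)$ has nonnegative integer components with means at most $\alpha$. By (3.3) and the subadditivity of entropy,

$$\sqrt{2H(\omega)}\le\delta\sqrt n.\tag{3.6}$$

**Step 1: Flattening an optimal policy.**

Let $\omega_j=\lfloor\alpha x^o_j/p^o_j\rfloor$, with $\omega_j=0$ if $p_j^o=0$. Then

$$\mathbf E\omega_j\le\alpha,\qquad x_j^o\le(p_j^o/\alpha)(\omega_j+1).$$

Apply Proposition 3.1 to $(\mathbf x^o,\omega)$. By (3.6), we obtain a policy $\hat{\mathbf x}$ with mean $\mathbf p^o$ such that

$$0\le\hat x_j\le(1+1/\alpha)p_j^o,\qquad\mathcal G(\hat{\mathbf x})\ge G-\delta\sqrt nR,\qquad\mathcal R(\hat{\mathbf x})\le R.$$

In particular, $\mathbf E[\hat x_j^2]\le(1+1/\alpha)(p_j^o)^2\le49\delta^{-4}(p^o_j)^2$.

**Step 2: Bounding $V$ from below.**

Let $\mathbf x$ be the componentwise orthogonal projection of $\hat{\mathbf x}$ onto $\mathcal P_{2k}$. Projection preserves the equations, the mean and $\mathcal G$. It does not increase $\mathcal R$ or $\|x_j\|_2$. For $q\in\mathcal P_k$ we have $q^2\in\mathcal P_{2k}$, so $\mathbf E[x_jq^2]=\mathbf E[\hat x_jq^2]\ge0$.

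Hence $\mathbf x$ is feasible in (M). Using $G\ge0$,

$$V\ge\boldsymbol\mu^T\mathbf p^o+(1-\epsilon)^2(G-\delta\sqrt nR)-\delta\sqrt nR\ge\mathbf E[Z(\tilde{\mathbf c})]-2\epsilon G-2\delta\sqrt nR.$$

**Step 3: Smoothing a feasible solution of (M).**

Now let $\mathbf x$ be any feasible solution of (M), with mean $\mathbf p\in\mathcal L$. Put $\mathbf y=T_\tau\mathbf x$. Then

$$A\mathbf y=\mathbf b,\qquad\mathbf E\mathbf y=\mathbf p,\qquad\mathcal G(\mathbf y)=(1-\epsilon)\mathcal G(\mathbf x),\qquad\mathcal R(\mathbf y)\le\mathcal R(\mathbf x).$$

Proposition 3.2 and flatness give

$$\mathbf E[(y_j)_-]\le7\eta\delta^{-2}p_j=\alpha\epsilon p_j/2.$$

If $p_j=0$, flatness forces $y_j=0$.

**Step 4: Restoring feasibility.**

Let $\omega_j=\lfloor2(y_j)_-/(\epsilon p_j)\rfloor$, with $\omega_j=0$ if $p_j=0$. Then

$$\mathbf E\omega_j\le\alpha,\qquad -y_j\le(\epsilon p_j/2)(\omega_j+1).$$

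Apply Proposition 3.1 to $(\mathbf y,\omega)$. The resulting $\hat{\mathbf y}$ has mean $\mathbf p$ and satisfies

$$A\hat{\mathbf y}=\mathbf b,\qquad\hat y_j\ge-\epsilon p_j,\qquad\mathcal G(\hat{\mathbf y})\ge(1-\epsilon)\mathcal G(\mathbf x)-\delta\sqrt n\,\mathcal R(\mathbf x).$$

Therefore $(1-\epsilon)\hat{\mathbf y}+\epsilon\mathbf p$ is a policy with mean $\mathbf p$. Its expected value is

$$\boldsymbol\mu^T\mathbf p+(1-\epsilon)\mathcal G(\hat{\mathbf y})\ \ge\ \boldsymbol\mu^T\mathbf p+(1-\epsilon)^2\mathcal G(\mathbf x)-\delta\sqrt n\,\mathcal R(\mathbf x).$$

This proves the last assertion. It also gives $V\le\mathbf E[Z(\tilde{\mathbf c})]$. $\square$

**Remark.** With $\delta=\epsilon$, (3.1) bounds the error by $4\epsilon\sqrt nR$. If $\mathcal L\subseteq[0,1]^n$, this is at most $2\epsilon n\|B\|$.

More generally, let $\Lambda\ge1$ satisfy $\sqrt nR\le\Lambda w$. The choice $\delta=\epsilon/\Lambda$ gives error at most $4\epsilon w$, at order $O(\epsilon^{-2}\ln^5(\Lambda/\epsilon))$. So the size enters only through $\Lambda$.

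In case (N), one can always take $\Lambda=2\sqrt n$. Indeed, if $D$ is the diameter of $B^T\mathcal L$, then $R\le D/\sqrt2$ and $w\ge D/\sqrt{2\pi}$.

## 4. Extensions

### 4.1. The Tight Moment Bound for Totally Unimodular Programs.

The direct analogue of the bound in [17] is

$$Z_P^{(r)}=\sup\big\{\mathbf E[Z(\boldsymbol\mu+B\boldsymbol\xi')]:\ \mathbf E[q(\boldsymbol\xi')]=\mathbf E[q(\tilde{\boldsymbol\xi})]\ \ \forall q\in\mathcal P_r\big\}.$$

In case (I), $\boldsymbol\xi'$ is required to lie in the support of $\pi$. The supremum is then over all $r$-wise independent vectors with the given marginals. In case (N) with $B$ nonsingular, $Z_P^{(2)}$ is the bound of [17, §4.1].

An optimal policy under $\boldsymbol\xi'$ need not be flat, so Theorem 3.3 does not control $Z_P^{(r)}$. For totally unimodular programs, integrality can replace flatness. Consider

$$\text{(U)}\qquad U=\max\big\{\boldsymbol\mu^T\mathbf E\mathbf x+\mathcal G(\mathbf x):\ A\mathbf x=\mathbf b,\ \ \mathbf E[x_jq^2]\ge0\ \ \forall q\in\mathcal P_k,\ \ \|x_j\|_2\le1\ \ \forall j\big\},$$

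where again $x_j\in\mathcal P_{2k}$.

**Theorem 4.1.** *Assume (A1), (A2) and (3.5). Suppose that $A$ is totally unimodular, $\mathbf b$ is integral and $\mathcal L\subseteq[0,1]^n$. Then*

$$\mathbf E[Z(\tilde{\mathbf c})]\ \le\ Z_P^{(4k)}\ \le\ U\ \le\ \mathbf E[Z(\tilde{\mathbf c})]+4\epsilon w+2\delta n\|B\|.$$

*With $\delta=\epsilon$, the gap is at most $6\epsilon n\|B\|$.*

*Proof.* The first inequality is immediate.

For the second, let $\boldsymbol\xi'$ match the moments of order $4k$, and let $\mathbf x'$ be an optimal policy under $\boldsymbol\xi'$. Define $x_j\in\mathcal P_{2k}$ by

$$\mathbf E[x_jq]=\mathbf E[x_j'\,q(\boldsymbol\xi')]\qquad\forall q\in\mathcal P_{2k}.\tag{4.1}$$

The map $q\mapsto q(\boldsymbol\xi')$ preserves the $L_2$ norm on $\mathcal P_{2k}$, so $\|x_j\|_2\le\|x_j'\|_2\le1$. The other constraints of (U) follow from (4.1). The objective value of $\mathbf x$ equals $\mathbf E[Z(\boldsymbol\mu+B\boldsymbol\xi')]$.

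For the third inequality, let $\mathbf x$ be feasible in (U), with mean $\mathbf p\in\mathcal L$. Put $\mathbf y=T_\tau\mathbf x$. Proposition 3.2 gives $\mathbf E[(y_j)_-]\le\eta$.

By total unimodularity [21], the polytope

$$\{\mathbf z:A\mathbf z=\mathbf b,\ \lfloor\mathbf y\rfloor\le\mathbf z\le\lceil\mathbf y\rceil\}$$

has integral vertices. Given $\tilde{\boldsymbol\xi}$, draw one of these vertices $\mathbf z$ so that its conditional mean is $\mathbf y$. Rounding does not reverse a sign, so $\mathbf E[(z_j)_-]=\mathbf E[(y_j)_-]\le\eta$. Also $\mathbf E[z_j^2]\le5/4$. Hence

$$\mathcal G(\mathbf z)=(1-\epsilon)\mathcal G(\mathbf x),\qquad\mathcal R(\mathbf z)\le\|B\|\sqrt{5n/4}.$$

Let $a=\delta^4/225$, so that $\eta\le\epsilon a\le a/4$. Define

$$\omega_j=\begin{cases}z_j&\text{if }p_j\le a,\\(z_j)_-&\text{if }p_j>a.\end{cases}$$

In the first case, $\mathbf E[(z_j)_+]\le5a/4$ and $\mathbf E[(z_j)_-]\le a/4$. Applying (3.3) to the two parts gives $H(\omega_j)\le5\sqrt a$. The same bound holds in the second case. Therefore

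$$\sqrt{2H(\omega)}\,\mathcal R(\mathbf z)\le\sqrt{12.5}\,a^{1/4}n\|B\|\le\delta n\|B\|.$$

Apply Proposition 3.1 to $(\mathbf z,\omega)$. If $p_j\le a$, part (iii) applied to both $z_j$ and $-z_j$ shows that $\hat z_j=p_j$. If $p_j>a$, it shows that $\hat z_j\ge-\eta\ge-\epsilon p_j$.

So $\bar{\mathbf x}=(1-\epsilon)\hat{\mathbf z}+\epsilon\mathbf p$ is a policy with mean $\mathbf p$, and

$$(1-\epsilon)^2\mathcal G(\mathbf x)\le\mathcal G(\bar{\mathbf x})+\delta n\|B\|.$$

For $\epsilon\le1/4$ we have $(1-\epsilon)^{-2}\le1+4\epsilon\le2$. Since $\mathcal G(\bar{\mathbf x})\le w$, it follows that

$$\mathcal G(\mathbf x)\le\mathcal G(\bar{\mathbf x})+4\epsilon w+2\delta n\|B\|.$$

Finally, add $\boldsymbol\mu^T\mathbf p$ to both sides and use $\boldsymbol\mu^T\mathbf p+\mathcal G(\bar{\mathbf x})\le\mathbf E[Z(\tilde{\mathbf c})]$. $\square$

### 4.2. Necessity of Logarithmic Growth in $1/\delta$.

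The exponent in (3.5) may be improvable, but it cannot be lowered below one.

**Proposition 4.2.** *For every $k\ge1$ there is a project network, with independent durations uniform on $\{0,1\}$, on which the conclusions of Theorems 3.3 and 4.1 both fail for all $\epsilon\le1/4$ and $\delta\le e^{-32k}$.*

*Proof.* Let $r=4k$, $\ell=100r$ and $m=\lceil3e^{6r}\rceil\le e^{7r}$. Take $m$ parallel chains of $\ell$ arcs each, with $B=I$. Then $n=m\ell$ and $\delta m\le0.02$. Hoeffding's maximal inequality gives

$$w\le\sqrt{(\ell\ln m)/2}\le0.19\ell,\qquad\mathbf E[Z(\tilde{\mathbf c})]\le0.69\ell.$$

Choose columns greedily, as in the Gilbert–Varshamov bound. This yields a binary matrix with $\ell$ columns, any $r$ of which are linearly independent over $\mathbb F_2$. Its row space has at most $2(e\ell/r)^r\le e^{6r}$ elements.

Give each chain, independently, the complement of a uniform element of the row space. These durations are $r$-wise independent. With probability at least $1-e^{-3}$, some chain consists entirely of ones. Hence $Z_P^{(4k)}\ge0.95\ell$. Since $4\epsilon w+2\delta n\le0.23\ell$, the conclusion of Theorem 4.1 fails.

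Under the same law, break ties between longest chains uniformly, and define $\mathbf x$ by (4.1). Then $p_j=1/m$ and $\|x_j\|_2\le\sqrt m\,p_j$, so $\mathbf x$ is feasible in (M). Also $\mathcal G(\mathbf x)\ge0.45\ell$ and $\mathcal R(\mathbf x)\le\sqrt\ell$. Thus

$$V\ge(0.5+0.5625\cdot0.45-0.02)\ell>0.69\ell\ge\mathbf E[Z(\tilde{\mathbf c})].\qquad\square$$

### 4.3. Unbounded Marginals.

Suppose $\mathcal L\subseteq[0,1]^n$ and the $\tilde c_j$ are independent, with variances at most $\sigma^2$ and otherwise arbitrary laws. Let $1/\epsilon\ge4$ be an integer. Round $\tilde c_j$ to the nearest point of the grid

$$\{\mu_j+i\epsilon\sigma:\ i\in\mathbb Z,\ |i|\le\epsilon^{-2}\}.$$

The expected rounding error is at most $\epsilon\sigma/2+\mathbf E[(|\tilde c_j-\mu_j|-\sigma/\epsilon)_+]\le\epsilon\sigma$. So $\mathbf E[Z]$ changes by at most $\epsilon n\sigma$.

The rounded vector satisfies (I) with $B=(2\sigma/\epsilon)I$, and its components have standard deviation at most $2\sigma$. Hence $G\le n\sigma$ and $R\le\sigma\sqrt n/\epsilon$. Theorem 3.3 with $\delta=\epsilon^2$ now gives

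$$|V-\mathbf E[Z(\tilde{\mathbf c})]|\le5\epsilon n\sigma.$$

The order is still $O(\epsilon^{-2}\ln^5(1/\epsilon))$.

## 5. Applications

### 5.1. A Deterministic Approximation Scheme.

**Corollary 5.1.** *Assume (A1) and (A2). Let the data be rational, with the marginals in case (I) listed explicitly. For fixed $\epsilon,\delta\in(0,1/4]$, a deterministic algorithm computes $\mathbf E[Z(\tilde{\mathbf c})]$ within $2\epsilon G+2\delta\sqrt nR+\gamma$, in time polynomial in the input length and $\ln(1/\gamma)$.*

*Proof.* Let $s$ be the largest number of values of a component in case (I), and let $s=1$ in case (N). Then $\dim\mathcal P_{2k}\le(ds+1)^{2k}$. The monomials, or the products of indicators of all but one value of each component, form a basis with rational Gram matrix. So (M) has polynomial size.

Delete the variables that vanish on all of $\mathcal L$, since flatness forces them to vanish in (M). Linear programming then gives a rational point $\mathbf p^0>0$ of $\mathcal L$. The constant function $\mathbf p^0$ satisfies all the inequalities of (M) strictly. Its margin, and the radius of the feasible set, have polynomial encoding length. The ellipsoid method [7] therefore computes $V$ within $\gamma$, and Theorem 3.3 applies. $\square$

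When $B=0$ the bound equals $Z(\boldsymbol\mu)$. So the corollary cannot extend to arbitrary binary constraints unless $\mathcal P=\mathcal{NP}$.

In the following two cases the error is relative. In both, the coefficients are independent and finitely valued in $[0,1]$. Thus $B=I$ and $G\le\mathbf E[Z(\tilde{\mathbf c})]$.

*Project networks.* Suppose the network has $n$ arcs, the largest number of arcs on a source–sink path is $\ell$, and all mean durations are at least $\theta>0$. Then $R^2\le\sum_jp_j^o\le\ell$ and $\mathbf E[Z]\ge\theta\ell$. The choice $\delta=\epsilon\theta\sqrt{\ell/n}$ gives

$$(1-4\epsilon)\,\mathbf E[Z(\tilde{\mathbf c})]\le V\le\mathbf E[Z(\tilde{\mathbf c})]$$

at order $O(\epsilon^{-2}\ln^5(n/(\epsilon\theta\ell)))$. The order depends on the network only through its average parallelism $n/\ell$. For fixed $\epsilon$ and $\theta$ and bounded $n/\ell$, the time is polynomial, with no assumption on treewidth.

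*Dense resource allocation.* Take $n_0$ variables in $[0,1]$ and $m$ arbitrary linear inequalities, so that $n=2n_0+m$. Slack variables carry no noise, and so $R\le\sqrt{n_0}/2$. If $\mathbf E[Z]\ge\theta n_0$, the choice $\delta=\epsilon\theta\sqrt{n_0/n}$ gives the same relative guarantee. For $m=O(n_0)$ and fixed $\epsilon$ and $\theta$, the time is again polynomial.

### 5.2. Persistency.

Let $\Phi(\boldsymbol\nu)=\mathbf E[Z(\boldsymbol\nu+B\tilde{\boldsymbol\xi})]$. This function is finite and convex. Its subgradients at $\boldsymbol\nu$ are the means of the optimal policies for the mean vector $\boldsymbol\nu$. For a polytope with 0-1 vertices, these are the persistency vectors under the possible tie-breaking rules.

**Corollary 5.2.** *Assume (A1), (A2) and (3.5). Let $\mathbf p^*$ be the mean of an optimal solution of (M), and let $\Delta=2\epsilon G+2\delta\sqrt nR$. Then there are $\boldsymbol\mu'$ and $\mathbf p'\in\partial\Phi(\boldsymbol\mu')$ with*

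$$|\boldsymbol\mu'-\boldsymbol\mu|^2=|\mathbf p'-\mathbf p^*|^2\le\Delta.$$

*If $\mathcal L\subseteq[0,1]^n$, $\|B\|\le1$ and $\delta=\epsilon$, both mean square errors per coordinate are at most $2\epsilon$.*

*Proof.* Theorem 3.3 supplies a policy with mean $\mathbf p^*$ and value at least $\Phi(\boldsymbol\mu)-\Delta$. Using this policy at the mean vector $\boldsymbol\nu$ gives

$$\Phi(\boldsymbol\nu)\ge\Phi(\boldsymbol\mu)+\mathbf p^{*T}(\boldsymbol\nu-\boldsymbol\mu)-\Delta\qquad\forall\boldsymbol\nu.\tag{5.1}$$

We now use the argument of Brøndsted and Rockafellar [4] in proximal form. Let $\boldsymbol\mu'$ minimize $\Phi(\boldsymbol\nu)-\mathbf p^{*T}\boldsymbol\nu+\frac12|\boldsymbol\nu-\boldsymbol\mu|^2$. Then $\mathbf p'=\mathbf p^*-(\boldsymbol\mu'-\boldsymbol\mu)$ lies in $\partial\Phi(\boldsymbol\mu')$, so

$$\Phi(\boldsymbol\mu)\ge\Phi(\boldsymbol\mu')+\mathbf p'^T(\boldsymbol\mu-\boldsymbol\mu').$$

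Adding this to (5.1) at $\boldsymbol\nu=\boldsymbol\mu'$ gives $|\boldsymbol\mu'-\boldsymbol\mu|^2\le\Delta$. $\square$

The comparison is with the persistencies at nearby means. We do not claim accuracy at the original means, where a near tie between distant solutions can make the persistencies unstable.

## 6. Conclusion

For normal or independent objective uncertainty, moments of a fixed order approximate the expected optimal value of every bounded linear program within any fixed fraction of $\sqrt nR$. One semidefinite program of polynomial size does this, and it also estimates the persistencies. This gives a guarantee for the practice, begun in [3, 17], of replacing simulation by a convex moment model.

The result is theoretical. The exponent of the polynomial grows quickly with the accuracy, and we have not tested (M) numerically.

Two questions remain open. We proved convergence of the tight bound $Z_P^{(r)}$ at a rate independent of the size only for totally unimodular programs. We do not know whether it holds for arbitrary constraint matrices without flatness. There is also a gap between the first and the fifth power of $\ln(1/\delta)$ in Proposition 4.2 and (3.5).

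## APPENDIX I. POLYNOMIAL APPROXIMATION AFTER SMOOTHING

We use the following theorem [12]. A symmetric Markov semigroup extends to an analytic semigroup of contractions on complex $L_r$, $1<r<\infty$, in the sector $|\arg\lambda|<\arccos|1-2/r|$. For $r=4$ the angle is $\pi/3$, and we need only $\pi/4$. In this appendix, $\pi$ denotes the number.

**Lemma.** *Assume (A1), and let $0<t\le1$ and $k\ge1$. For every real function $u$ with $\|u\|_4\le1$, there is $q\in\mathcal P_k$ with $\|T_tu-q\|_4\le e^{-kt^2/60}$.*

*Proof.* The space $\mathcal P_k$ is finite dimensional, so the distance to it is attained. By the Hahn–Banach theorem, it suffices to show that $|\mathbf E[\phi T_tu]|\le e^{-kt^2/60}$ whenever $\|\phi\|_{4/3}\le1$ and $\phi$ annihilates $\mathcal P_k$.

Let $\psi(\lambda)=\mathbf E[\phi T_\lambda u]$. This function is analytic and bounded by one for $\lambda\ne0$ with $|\arg\lambda|\le\pi/4$.

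Write $u=\sum_iu_i$ with $u_i\in\mathcal H_i$, and put $z=e^{-\lambda}$. For $\operatorname{Re}\lambda\ge\pi$ in the sector,

$$\psi(\lambda)=\sum_{i>k}z^i\,\mathbf E[\phi u_i].$$

In case (I) this is a finite sum. In case (N) it converges because $\|u_i\|_4\le3^{i/2}\|u_i\|_2$ by hypercontractivity [18].

Every $z$ with $0<|z|\le e^{-\pi}$ arises from some $\lambda$ with $\operatorname{Re}\lambda\ge\pi$ and $|\operatorname{Im}\lambda|\le\pi$, and such a $\lambda$ lies in the sector. So the series is bounded by one on this disc. By the Schwarz lemma,

$$|\psi(\lambda)|\le e^{-k}\qquad\text{for all $\lambda$ in the sector with }\operatorname{Re}\lambda\ge\pi+1.$$

Now consider $v\mapsto\psi(\sqrt v)$ on the right half plane. It is bounded by one. It is bounded by $e^{-k}$ at the points of the imaginary axis with $|v|\ge35$, since $35>2(\pi+1)^2$. Seen from $v=t^2$, these points have harmonic measure

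$$\frac2\pi\arctan\frac{t^2}{35}\ \ge\ \frac{t^2}{60}.$$

Since $\ln|\psi(\sqrt v)|$ is subharmonic and bounded above, it follows that $|\psi(t)|\le e^{-kt^2/60}$. $\square$
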